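# Deterministic Models of Stochastic and Adaptive Opponents: An Exploration Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based agent in a repeated game often represents its opponent by a deterministic finite automaton. A noisy opponent eventually refutes every such model. We show that a Bayesian belief over all these models can nevertheless learn, and we determine how much exploration it needs.

The belief gives each automaton size at least exponentially small probability and is uniform within each size. At stage $t$ the agent plays each of its $k$ actions with probability at least $\alpha_t$, where $\alpha_t$ is nonincreasing. If $\alpha_t\ln t\to\infty$, then against any opponent the logarithmic loss of the belief exceeds that of any fixed probabilistic automaton by at most $o(t)$. Its average prediction error, measured by relative entropy, therefore vanishes against every *tame* opponent. This class contains probabilistic automata, fictitious play, and Boltzmann Q-learning with constant parameters. For every other schedule the guarantee fails, already against a biased coin.

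With a small constant exploration rate, planning against the belief yields an almost best response to every tame opponent, on average over the positions reached. When $\alpha_t\ln t/\ln\ln t\to\infty$, the smallest automaton consistent with a tame opponent's play has $(I_t+o(t))/((k-1)\ln t)$ states, where $I_t$ is the negative log-probability of that play.

**Key words:** Model-based learning, Exploration, Finite automata, Universal prediction

## 1. Introduction

An agent that meets the same opponent many times can build a model of it and plan against the model. Deterministic finite automata (DFA) have been a standard choice of model since Rubinstein (1986).

Carmel and Markovitch (1999) develop a learning architecture on this basis. Their agent holds a belief over DFAs, favors small ones, discards those that the history contradicts, and plans by lookahead. They remark that the belief should ideally contain every consistent model. They end by asking how the framework could handle stronger opponents, and adaptive ones in particular.

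The obstacle appears even for simple opponents. In the Iterated Prisoner's Dilemma, let the opponent play Tit-for-tat but err with a small probability at each stage. Every DFA is then refuted in finite time. The surviving models must reproduce each past error, so they keep growing. Convergence results that need a grain of truth in the prior (Kalai and Lehrer, 1993) do not apply.

In this work we show that, for a broad class of stochastic and adaptive opponents, neither the model class nor the updating rule has to change. The reason is a second function of exploration, besides gathering information. The agent's random actions make different moments of the game look different, and an automaton can use them as addresses at which it stores the opponent's noise. We show that this storage can be asymptotically free of waste. The total belief in the surviving models then stays within a subexponential factor of the true likelihood.

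Our main result is the exact threshold for this effect. An exploration schedule $\alpha_t$ guarantees vanishing average relative entropy against all tame opponents if and only if $\alpha_t\ln t\to\infty$.

The paper proceeds as follows. Section 2 defines the belief and the class of opponents. Section 3 constructs a deterministic model for a noisy history. Section 4 proves the threshold and derives a guarantee on utility. Section 5 determines the size of the smallest consistent model. Section 6 discusses earlier work and the limits of the results.

## 2. The Basic Framework

The agent has action set $A$ and the opponent has action set $B$, with $|A|=k\ge2$ and $|B|=b\ge2$. At stage $s$ they simultaneously choose $x_s\in A$ and $y_s\in B$. We write a history as a word $h_t=y_1x_1\cdots y_tx_t\in(BA)^t$ and measure length in stages.

Given a history $h$, the players draw their moves independently from strategies $\pi(\cdot|h)$ and $\sigma(\cdot|h)$. For an opponent strategy $\sigma$ we put
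$$\sigma(h_t)=\prod_{s\le t}\sigma(y_s|h_{s-1}),$$
and $\sigma_h$ denotes its continuation after $h$.

A DFA opponent plays the output of its current state and changes state according to the agent's action. It is *consistent* with $h_t$ if it outputs $y_1,\dots,y_t$ when fed $x_1,\dots,x_{t-1}$.

A *probabilistic finite automaton* (PFA) has a random initial state, random outputs, and random transitions that may depend on both players' actions. Its state is hidden. For a PFA $\theta$, the number $\theta(h)$ is the probability that it produces the opponent's moves in $h$ when fed the agent's moves.

### 2.1. The Occam belief

**Definition 1.** Let $(w_N)_{N\ge1}$ be a probability distribution with $w_N\ge e^{-\lambda N}$ for some constant $\lambda$. The *Occam belief* draws a size $N$ from $w$. It then draws a DFA on the states $1,\dots,N$, with initial state $1$, by choosing all transitions and outputs independently and uniformly. We write $\xi(h)$ for the probability that this DFA is consistent with $h$.

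Deleting inconsistent models and renormalizing gives the prediction $\xi(y|h)=\xi(hyx)/\xi(h)$, which does not depend on $x$. Thus $\xi$ is itself an opponent strategy. Its cumulative error against the true opponent $\sigma$ is
$$R_t=\mathbb E\ln\frac{\sigma(h_t)}{\xi(h_t)}=\sum_{s<t}\mathbb E\,\mathrm{KL}\big(\sigma(\cdot|h_s)\,\|\,\xi(\cdot|h_s)\big),$$
where KL is relative entropy.

**Definition 2.** An *exploration schedule* is a nonincreasing sequence $\alpha_t\in(0,1/k]$. An agent *follows* it if $\pi(a|h_{t-1})\ge\alpha_t$ for all $t$, $h_{t-1}$ and $a$. We write $\omega_t=\alpha_t\ln t$.

Apart from this lower bound, the agent's behavior is arbitrary.

### 2.2. Tame opponents

We measure an opponent by the variety of behavior that it can display over a short stretch of the game.

**Definition 3.** Let $\kappa(\ell)$ be the least number for which some strategy $\mu$ satisfies
$$\sigma_h(z)\le e^{\kappa(\ell)}\mu(z)$$
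for all $z\in(BA)^\ell$ and all $h$ with $\sigma(h)>0$. The opponent is *tame* if $\kappa(\ell)=o(\ell)$.

Summing over the last outputs gives the same inequality for shorter words. The following opponents all have $\kappa(\ell)=O(\ln\ell)$.

- *A PFA with $n$ states.* Each continuation is a mixture of the $n$ strategies that start at the different states. Their uniform mixture gives $\kappa(\ell)\le\ln n$.

- *Fictitious play with a fixed tie-breaking order.* For two opponent actions, let $\Delta$ be the difference between their total payoffs against the agent's past moves. The next $\ell$ stages depend on $\Delta$ only through its position relative to at most $(\ell+1)^k$ fixed numbers. There are therefore polynomially many $\ell$-stage continuations, and we mix them uniformly.

- *Boltzmann Q-learning* on a fixed window of past moves, with a constant positive temperature, a constant learning rate in $(0,1]$, and a discount factor below one. The Q-table stays in a fixed cube. Along a given play, updates do not increase the maximum-norm distance between two tables. Starting from the same window, two tables within distance $1/\ell$ therefore give $\ell$-stage probabilities within a constant factor. We mix uniformly over the windows and a polynomial-size grid of tables.

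Constants in $O(\cdot)$ depend on $k$, $b$ and $\lambda$. In statements about a particular opponent they may also depend on that opponent.

## 3. Deterministic Models for Noisy Histories

To bound $\xi(h_t)$ from below we must exhibit consistent automata of large total weight. We first identify which features of an automaton are expensive, and then show how to economize on them.

### 3.1. The weight of a partial model

**Definition 4.** A *sketch* of $h_t$ is a DFA, possibly with undefined transitions, that is consistent with $h_t$. Its *size* is its number of states. Its *rank* is the least number of transitions whose removal leaves a forest, ignoring directions.

**Lemma 1.** *If $h_t$ has a sketch of size $V$ and rank $r$, then*
$$-\ln\xi(h_t)\le r\ln t+(\lambda+1+\ln b)V.$$

*Proof.* Keep only the states and transitions used in producing $y_1,\dots,y_t$. This leaves $v\le\min(V,t)$ states and some number $E$ of transitions. The graph is connected and its rank has not increased, so $E-v+1\le r$.

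There are $(v-1)!$ numberings of the states that give the initial state number $1$. A random $v$-state DFA extends a given numbered copy with probability $v^{-E}b^{-v}$. These events are disjoint: all states are reachable, so the complete DFA determines the numbering. Hence
$$\xi(h_t)\ge w_v\,(v-1)!\,v^{-E}b^{-v}\ge e^{-\lambda v}\,v^{-(E-v+1)}(eb)^{-v}.\qquad\square$$

Every history has a sketch that is a simple path, so $-\ln\xi(h_t)=O(t)$ always.

### 3.2. Exploratory actions as addresses

A *tree* is a partial DFA whose transitions form a tree directed away from its initial state. An *exit* is an undefined transition $(q,a)$. It *serves* the word $y_1x_1\cdots y_Dx_D$ if, for some $j\le D$, the tree fed $x_1,\dots,x_{j-1}$ outputs $y_1,\dots,y_j$ and ends at $q$, and $x_j=a$.

We want many words to share each tree and to leave it by different exits. The next lemma shows that a little variation in the agent's actions is enough. It needs only about $1/(k-1)$ states per word, however uneven that variation is.

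**Lemma 2.** *Consider a multiset of $m>0$ words in $(BA)^D$, and let $m(v)$ count those with prefix $v$. Let $0<\beta\le1/4$ and $C\ge2/\beta$. Suppose that*
$$m(uya)\ge\beta\,m(uy)\quad\text{for all }u\in(BA)^{<D},\ y\in B,\ a\in A.\tag{1}$$
*Then there are at most $m/C+2b^D$ trees, with at most $m/(k-1)+2(kb)^D$ states in total, in which all but at most $\varphi m$ words are served by distinct exits. Here*
$$\varphi=3\,C^{1/\ln(1/\beta)}e^{-\beta D/4}.$$

*Proof.* We build a fractional solution and then round it. Put $\eta=\beta/2$.

*The fractional solution.* For each prefix $u$ consisting of whole stages, $g(u)$ will count tree states, $p(u)$ words not yet served, and $f(u)$ exits. All three are zero when $m(u)=0$. For the empty word put $g=m/C$ and $p=m$. For $v=uya$ with $m(v)>0$, put
$$\tilde g=g(u)\frac{m(uy)}{m(u)},\qquad \tilde p=p(u)\frac{m(v)}{m(u)},\qquad f(v)=\max\Big\{0,\frac{\tilde g-\eta\tilde p}{1-\eta}\Big\},$$
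$$g(v)=\tilde g-f(v),\qquad p(v)=\tilde p-f(v).$$

We claim that $0\le g\le\eta p$ everywhere. This holds for the empty word. If it holds at $u$, then (1) gives $\tilde g\le(\eta/\beta)\tilde p\le\tilde p$. When $f(v)=0$ the claim at $v$ is immediate. Otherwise $p(v)=(\tilde p-\tilde g)/(1-\eta)\ge0$ and $g(v)=\eta p(v)$.

Let $G_j$ and $P_j$ be the sums of $g$ and $p$ over prefixes of length $j$. By (1), $m(uy)>0$ implies $m(uya)>0$ for all $k$ actions $a$. Computing the sum of $f$ at length $j+1$ in two ways therefore gives
$$P_j-P_{j+1}=kG_j-G_{j+1}.\tag{2}$$
Summing over $j<D$ and using $G_D\le P_D$, we obtain
$$(k-1)\sum_{j<D}G_j=m-P_D+G_D-G_0\le m.\tag{3}$$

*Few words remain.* Call $u$ *tight* if $g(u)=\eta p(u)$. A prefix with $f>0$ is tight. Extensions of tight prefixes are tight, because for them $\tilde g\ge\eta\tilde p$.

Let $\rho(u)$ be the product of the ratios $m(u'ya)/m(u'y)$ over the prefixes $u'ya$ of $u$. If $u$ is not tight, then $f$ vanishes along $u$. In that case $p(u)=m(u)$ and $g(u)=m(u)/(C\rho(u))$, so $C\rho(u)>1$.

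Put $\tau=1/\ln(1/\beta)$. For a probability vector $(\rho_a)$ with all entries at least $\beta$, merging all entries but one and using convexity gives
$$\sum_a\rho_a^{1+\tau}\le\beta^{1+\tau}+(1-\beta)^{1+\tau}\le\beta/e+1-\beta\le1-\eta.$$
So the sum $U_j$ of $p$ over the non-tight prefixes of length $j$ satisfies
$$U_j\le\sum_{|u|=j}m(u)\,(C\rho(u))^\tau\le mC^\tau(1-\eta)^j.$$

Now $G_j\ge\eta(P_j-U_j)$ and $G_{j+1}\le\eta P_j$. Since $k\ge2$, equation (2) yields $P_{j+1}\le(1-\eta)P_j+2\eta U_j$. Hence
$$P_D\le mC^\tau(1+3\eta D)e^{-\eta D}\le3mC^\tau e^{-\eta D/2}=\varphi m.$$

*Rounding.* Put $\hat g(u)=0$ when $|u|=D$. For shorter $u$ define
$$\hat g(uy)=\max_a\big(\lceil f(uya)\rceil+\hat g(uya)\big),\qquad \hat g(u)=\sum_y\hat g(uy).$$
Backward induction gives
$$\hat g(u)\le g(u)+b+\dots+b^{D-|u|}\le g(u)+2b^{D-|u|}.$$

For each $u$ and $y$, create $\hat g(uy)$ states with output $y$. For each $a$, connect $\hat g(uya)$ of them by $a$-transitions, one to one, to the states created for $uya$. This leaves at least $\lceil f(uya)\rceil$ exits, each of which serves every word with prefix $uya$. The result is a forest. The bound on $\hat g$, together with (3), gives the stated numbers of trees and states.

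Finally, let each word send flow $f(v)/m(v)$ to each of its nonempty prefixes $v$. The sum telescopes, so a word $z$ sends $1-p(z)/m(z)\le1$ in total. A prefix $v$ receives $f(v)$, and the total flow is $m-P_D$. By integrality of maximum flows, at least $m-P_D$ words can be assigned to prefixes with at most $\lceil f(v)\rceil$ words at each $v$. These words receive distinct exits. $\square$

### 3.3. Assembling the model

The construction cuts the history into segments that each carry almost $\ln t$ nats of information. Segments of the same type share a small automaton that reproduces them. At its end a tree reads the first moves of the next segment, and the exit taken identifies the current position in the game. A single transition then points to the automaton for the next segment. Each segment thus costs one unit of rank, which Lemma 1 prices at $\ln t$.

**Theorem 1.** *There is $\varepsilon_0>0$, depending only on $k$ and $b$, with the following property. Suppose that the agent plays every action with probability at least $\alpha$ at each of the first $t$ stages. Put $\omega=\alpha\ln t$, and let $\zeta$ satisfy*
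$$e\le\omega\le\zeta\le\ln t,\qquad \varepsilon:=\frac{\ln\zeta}{\omega}\le\varepsilon_0.$$
*Let $\theta$ be a PFA with $n\le\ln t$ states, chosen before the game. Then against any opponent, with probability at least $1-t^{-2}$, there are a number $J=O(t/\ln t)$ and a sketch of $h_t$ such that*
$$J\ln t\le-\ln\theta(h_t)+O(\varepsilon t),\tag{4}$$
$$\mathrm{rank}\le J+O(t/\ln^2t),\qquad \mathrm{size}\le\frac{J}{k-1}+O(t/\zeta^2).\tag{5}$$

*Proof.* Since $\varepsilon\ge1/\ln t$, a small $\varepsilon_0$ forces $t$ to be large. Set
$$D=\Big\lceil\frac{200\ln\zeta}{\alpha}\Big\rceil,\quad L=\lceil\omega\ln t\rceil,\quad K=t\,(kb)^{-2D},\quad \beta=\frac\alpha2,\quad C=\ln^6t.$$
Then $L\le\ln^2t$, $D=O(\varepsilon\ln t)$ and $\ln K=(1-O(\varepsilon))\ln t$. Also $D\ge200\ln\ln t$, because $(\ln x)/x$ decreases for $x\ge e$.

*Step 1: segments.* Define a PFA $\nu$ with $n+1$ states. It runs $\theta$ from a uniformly chosen state. Before each stage, with probability $1/L$, it moves permanently to an extra state that plays uniformly. Let $\theta_q$ denote $\theta$ started at state $q$. For words $z$ of length at most $L$,
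$$\nu(z)\ge\frac{\max_q\theta_q(z)}{4n},\qquad \nu(z)\ge\frac{b^{-|z|}}{L},\qquad \nu(y|z)\ge\frac1{bL}.\tag{6}$$

Parse $h_t$ from left to right. A *segment* $z$ ends as soon as $\nu(z)<1/K$ or $|z|=L$. An incomplete piece may remain at the end. Let $J$ be the number of segments.

By (6), each segment has $\nu(z)\ge1/(KbL)$. Its length is at least
$$\min\{L,\log_b(K/L)\}\ge\frac{\ln t}{2\ln b}>D.$$
Thus $J=O(t/\ln t)$.

Given the past, the probability of a segment under $\theta$ is at most $\max_q\theta_q(z)$. At most $t/L$ segments have length $L$. Therefore $\theta(h_t)\le(4n/K)^{J-t/L}$. Taking logarithms proves (4), since $\ln(4n)=O(D)$ and $(t/L)\ln t\le\varepsilon t$.

*Step 2: types.* Make all random choices of $\nu$ in advance, independently for each of $L$ stages and each state. The outcome is a layered DFA with at most $(n+1)L$ states. It reproduces a word $z$ with probability $\nu(z)$.

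Draw a list of $\lceil KbL^2\ln(2kb)\rceil$ such automata independently. A word with $\nu(z)\ge1/(KbL)$ is missed by the whole list with probability at most $(2kb)^{-L}$. There are fewer than $2(kb)^L$ words of length at most $L$. So with probability at least $1-2^{1-L}$ the list covers every possible segment. Fix such a list before the game.

The *type* of a segment consists of its length and the first automaton on the list that reproduces it. The number $T$ of types is $O(K\ln^6t)$. Since $(kb)^D\ge\ln^{200}t$,
$$T(kb)^D\le t/\ln^{100}t.\tag{7}$$

*Step 3: addresses.* If a segment ends at a stage $s$ with $s+D<t$, its *address* is the word played at stages $s+1,\dots,s+D$. At most one segment has no address.

Fix a type and let $m(\cdot)$ count prefixes of the addresses of its segments. Fix also $u$, $y$ and $a$. Call stage $i$ a *trial* if it lies in such an address, the earlier part of that address is $u$, and $y_i=y$. Whether $i$ is a trial is determined by $h_{i-1}$ and $y_i$. Given these, $x_i=a$ has probability at least $\alpha$, so
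$$\mathbb E\big[e^{-\mathbf 1[x_i=a]}\,\big|\,h_{i-1},y_i\big]\le1-\alpha(1-1/e)\le e^{-\beta}.$$
It follows that $\mathbb E\exp(\beta m(uy)-m(uya))\le1$. By Markov's inequality,
$$m(uya)\ge\beta m(uy)-3\ln t\tag{8}$$
except with probability $t^{-3}$. By (7) and a union bound, (8) holds for all types and all $u,y,a$ with probability at least $1-t^{-2}$. Assume this event.

Add $\lceil6\ln t\rceil$ dummy copies of every word in $(BA)^D$ to the addresses of each type. This adds some $F\ge6\ln t$ to $m(uya)$, and adds $\beta kF\le F/2$ to $\beta m(uy)$. Condition (1) now holds. By (7), the total number of words is $J'\le J+O(t/\ln^{99}t)$.

Apply Lemma 2 to each type. Altogether there are $O(t/\ln^7t)$ trees, with at most $J/(k-1)+O(t/\ln^{99}t)$ states.

To bound $\varphi$, consider two cases. If $\alpha\le(\ln t)^{-1/2}$, then $C^{1/\ln(1/\beta)}\le e^{12}$. Otherwise $C^{1/\ln(1/\beta)}\le C\le\omega^{12}$. In both cases $\varphi\le3\zeta^{12}\zeta^{-25}=3\zeta^{-13}$.

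*Step 4: connections.* In front of each tree place its own copy of the layered automaton of its type, cut to the length of the type. Call this copy a *body*. All transitions from its last layer lead to the root of the tree.

Give each piece of the history a *track*. If the address of a segment was assigned an exit, its track is the body of that exit's tree. Every other segment, and the final incomplete piece, gets a new simple path that reproduces it. Running each piece on its track associates with every stage $i$ a state $q_i$ whose output is $y_i$.

Take $q_1$ as the initial state. For each segment ending at a stage $s<t$, define one *jump*:

- If its exit is taken at the $j$-th stage of its address, direct the exit to $q_{s+j+1}$.
- If its track is a path, direct the $x_s$-transition of $q_s$ to $q_{s+1}$.

The exits are distinct, so no transition is defined twice. Each jump lands in the next piece, since segments are longer than $D$ and addresses end before stage $t$.

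Suppose that the run is at $q_i$ at stage $i$. It follows the track to the end of the piece. It then jumps, either directly or after a tree has reproduced the first stages of the next piece. In both cases it is at $q_{i'}$ at some stage $i'$ of the next piece. By induction the automaton is a sketch of $h_t$.

*Step 5: counting.* Each body has $O(\ln^3t)$ states, so the bodies have $O(t/\ln^4t)$ states in total. The paths have at most $(\varphi J'+2)L=O(t/\zeta^{12})$ states. Removing the jumps and the transitions out of body states leaves a forest. This proves (5). $\square$

## 4. Exploration with the Occam Belief

### 4.1. When exploration is too rare

While the agent repeats one action, a DFA must follow a fixed path, and it has no addresses to use. The following example isolates this difficulty.

The *default agent* plays each action other than a fixed $a_0$ with probability $\alpha_s$ at stage $s$, independently of the past. Otherwise it plays $a_0$. The *coin opponent* draws its moves independently from a fixed nonuniform distribution with full support. Let $y_*$ be a most likely move and $p_*\in(1/b,1)$ its probability.

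Put $g=\lceil3\ln t/\ln(1/p_*)\rceil$. Let $S$ be the set of stages $s\in(t,2t-g]$ with $x_s=\dots=x_{s+g-1}=a_0$.

**Lemma 3.** *For these two players there is $c_1>0$ with the following property. Along any sequence $t\to\infty$ on which $e^{-c_1\omega_t}\ge1/\ln t$, with probability tending to one,*

1. *$|S|\ge\frac t2e^{-c_1\omega_t}$, and*
2. *the blocks $y_s\cdots y_{s+g-1}$, $s\in S$, are all different.*

*When the second event holds, every DFA consistent with $h_{2t}$ occupies different states at the stages in $S$.*

*Proof.* A given stage belongs to $S$ with probability at least
$$(1-(k-1)\alpha_t)^g\ge k^{-k\alpha_tg}\ge e^{-c_1\omega_t}$$
for a suitable $c_1$. These events are independent at distance $g$ or more, so $\operatorname{Var}|S|\le2gt$. Chebyshev's inequality gives the first claim.

Two given blocks coincide with probability at most $p_*^g\le t^{-3}$. This holds even when they overlap, as one sees by revealing the later block one move at a time. A union bound gives the second claim.

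Finally, a DFA that is in the same state at two stages of $S$ receives the same inputs after both, and so outputs the same block. $\square$

### 4.2. The exploration threshold

We can now state the main result. Put $\ell_t=\lfloor\ln\ln t/(2\ln(kb))\rfloor$.

**Theorem 2.** *Let $\xi$ be an Occam belief and $(\alpha_t)$ an exploration schedule.*

*(a) Suppose that $\omega_t\to\infty$ and the agent follows the schedule. For every opponent and every PFA $\theta$, almost surely, for all large $t$,*
$$-\ln\xi(h_t)\le-\ln\theta(h_t)+O\Big(t\,\frac{\ln\omega_t}{\omega_t}\Big).$$

*(b) Under the same assumptions,*
$$\frac{R_t}{t}=O\Big(\frac{\ln\omega_t}{\omega_t}+\frac{\kappa(\ell_t)}{\ell_t}\Big).$$

*(c) If $\omega_t\not\to\infty$, then $\limsup R_t/t>0$ for the default agent against the coin opponent.*

*Consequently, $R_t=o(t)$ holds for all agents that follow the schedule and all tame opponents if and only if $\alpha_t\ln t\to\infty$.*

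*Proof.* (a) Apply Theorem 1 with $\alpha=\alpha_t$ and $\zeta=\omega_t$. With probability at least $1-t^{-2}$, Lemma 1 gives
$$-\ln\xi(h_t)\le J\ln t+O\Big(\frac t{\ln t}+\frac t{\omega_t^2}\Big)\le-\ln\theta(h_t)+O\Big(t\,\frac{\ln\omega_t}{\omega_t}\Big).\tag{9}$$
The Borel–Cantelli lemma completes the argument.

(b) Take the strategy $\mu$ of Definition 3 for $\ell=\ell_t$. Let $\theta^{(t)}$ restart $\mu$ every $\ell_t$ stages. It needs to remember only the current block, so it is a PFA with at most $(kb)^{\ell_t}\le\sqrt{\ln t}$ states. Multiplying over blocks gives
$$\ln\sigma(h_t)\le\ln\theta^{(t)}(h_t)+\lceil t/\ell_t\rceil\,\kappa(\ell_t).\tag{10}$$
Inequality (9) applies to $\theta^{(t)}$. On its exceptional event, which has probability at most $t^{-2}$, we use $\ln(\sigma(h_t)/\xi(h_t))\le-\ln\xi(h_t)=O(t)$. Taking expectations proves (b).

(c) Take a sequence $t\to\infty$ on which $\omega_t$ is bounded. Let $\mathcal E$ be the event that both conclusions of Lemma 3 hold and that the frequency of $y_*$ over $S$ exceeds $(p_*+1/b)/2$. Against the coin opponent, $\Pr_\sigma(\mathcal E)\to1$.

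Now draw the opponent from the Occam belief. The default agent's actions are independent of this draw. Condition on those actions, on the size of the automaton, and on its transitions. This fixes $S$ and the sequence of states.

If two stages of $S$ share a state, $\mathcal E$ fails. Otherwise the outputs at these stages are independent and uniform. Since $\mathcal E$ requires $|S|$ to be linear in $t$, Hoeffding's inequality gives $\Pr_\xi(\mathcal E)\le e^{-c_2t}$ for some $c_2>0$.

The number $R_{2t}$ is the relative entropy between the two laws of $h_{2t}$. By the data-processing inequality,
$$R_{2t}\ge\Pr\nolimits_\sigma(\mathcal E)\ln\frac1{\Pr_\xi(\mathcal E)}-\ln2\ge(c_2-o(1))\,t.\qquad\square$$

### 4.3. An almost best response against tame opponents

Let the agent's stage payoffs lie in $[0,1]$, and let its utility be $1-\gamma$ times their $\gamma$-discounted sum, where $0\le\gamma<1$. Write $V_\sigma(h)$ for the optimal expected utility against $\sigma$ from history $h$. Write $Q_\sigma(h,a)$ for the optimum when the first action is $a$, and $V^\pi_\sigma(h)$ for the expected utility of continuing with $\pi$.

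At stage $s$ the *Occam agent* selects an action $a$ with
$$Q_\xi(h_{s-1},a)\ge V_\xi(h_{s-1})-\alpha_s.$$
With probability $k\alpha_s$ it replaces $a$ by a uniform action. This combines the lookahead planning and the semi-uniform exploration described by Carmel and Markovitch (1999), with the full Occam belief as the mixed model.

**Theorem 3.** *Let $\pi$ be an Occam agent. If $\alpha_t=\alpha$ is constant, then against every tame opponent*
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\big[V_\sigma(h_s)-V^\pi_\sigma(h_s)\big]\le\frac{(k+1)\alpha}{1-\gamma}.$$
*If instead $\alpha_t=1/\ln\ln\ln t$ for all large $t$, then this average tends to zero against every opponent with $\kappa(\ell)=O(\ln\ell)$.*

*Proof.* Fix $d\ge1$. In both cases Theorem 2(b) gives $\alpha_t^{-2d}R_t/t\to0$. Put
$$\delta(h)=\sum_{z\in(BA)^d}|\sigma_h(z)-\xi_h(z)|.$$
For any strategy of the agent, the laws of the next $d$ stages under $\sigma$ and under $\xi$ are within $\delta(h)$ in $\ell_1$-distance. Hence, for every $a$,
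$$|Q_\sigma(h,a)-Q_\xi(h,a)|\le\delta(h)+\gamma^d.\tag{11}$$

Let $K_s$ be the relative entropy between these two laws after $h_s$ when the agent uses $\pi$. For $s\le t-d$, the agent's action probabilities along each $z$ multiply to at least $\alpha_t^d$. Pinsker's inequality therefore gives $\delta(h_s)\le\alpha_t^{-d}\sqrt{2K_s}$. The chain rule gives $\sum_{s\le t-d}\mathbb EK_s\le dR_t$. By the Cauchy–Schwarz inequality,
$$\frac1t\sum_{s\le t-d}\mathbb E\,\delta(h_s)\le\alpha_t^{-d}\sqrt{2dR_t/t}\longrightarrow0.$$

Let $\Delta_s=V_\sigma(h_s)-Q_\sigma(h_s,x_{s+1})\in[0,1]$. By (11) and the definition of the agent,
$$\mathbb E\Delta_s\le(k+1)\alpha_{s+1}+2\gamma^d+2\,\mathbb E\,\delta(h_s).$$
Iterating the Bellman equation gives
$$\mathbb E\big[V_\sigma(h_s)-V_\sigma^\pi(h_s)\big]=\sum_{j\ge0}\gamma^j\,\mathbb E\Delta_{s+j}.$$
Average over $s<t$, noting that a shift by $j$ changes the average by at most $j/t$. Let $t\to\infty$ and then $d\to\infty$. $\square$

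In particular, one agent whose models are all deterministic and stationary has vanishing average loss against all three families of Section 2.2.

## 5. The Smallest Consistent Model

A simpler agent keeps a single consistent DFA and tries to make it small. Let $N_t$ be the least size of a DFA consistent with $h_t$. Theorem 1 also determines $N_t$, at the price of slightly more exploration.

**Theorem 4.** *Suppose that the opponent is tame and the agent follows a schedule with $\omega_t/\ln\ln t\to\infty$. Then almost surely*
$$(k-1)\,N_t\ln t=-\ln\sigma(h_t)+o(t).\tag{12}$$
*Conversely, for the default agent and the coin opponent there is $c>0$ such that (12) fails with positive probability whenever $\omega_t\le c\ln\ln t$ infinitely often.*

*Proof.* Apply Theorem 1 to $\theta^{(t)}$ with $\alpha=\alpha_t$ and $\zeta=\ln t$, and fill in the undefined transitions arbitrarily. By (4), (5), (10) and the Borel–Cantelli lemma, almost surely $N_t=O(t/\ln t)$ and
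$$(k-1)N_t\ln t\le-\ln\sigma(h_t)+o(t).$$

For the lower bound, all states of a smallest consistent DFA are reachable, so its rank is $(k-1)N_t+1$. Lemma 1 gives
$$-\ln\xi(h_t)\le(k-1)N_t\ln t+\ln t+O(N_t).$$
Since $\mathbb E[\xi(h_t)/\sigma(h_t)]\le1$, Markov's inequality and the Borel–Cantelli lemma show that almost surely $\xi(h_t)\le t^2\sigma(h_t)$ for all large $t$. This proves (12).

For the converse, take $c=1/(2c_1)$. Along the given subsequence, Lemma 3 gives $N_{2t}\ge t/(2\sqrt{\ln t})$ with probability tending to one. But $-\ln\sigma(h_{2t})=O(t)$. $\square$

For example, let Tit-for-tat err independently with probability $p\in(0,1)$, and let the agent explore at any constant rate. Then almost surely
$$N_t\sim\Big(p\ln\frac1p+(1-p)\ln\frac1{1-p}\Big)\frac t{\ln t}.$$
The leading term depends neither on the exploration rate nor on the rest of the agent's strategy.

Theorem 4 also shows that Theorem 2 needs some limit on the preference for small models. Suppose that a belief gives the sizes $N$ and above a total weight of at most $N^{-cN}$, for some $c>0$ and all large $N$. Against the coin opponent with constant exploration, $N_t\ge c't/\ln t$ with probability tending to one, for some $c'>0$. The belief gives this event probability $e^{-\Omega(t)}$. Data processing then yields $R_t=\Omega(t)$.

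## 6. Conclusions

This work studies a model-based agent whose models are all wrong. If its exploration rate decays more slowly than $1/\ln t$, the Occam belief over DFAs asymptotically predicts as well as any PFA, in average logarithmic loss. For tame opponents and the relative entropy criterion, this condition on the schedule is exact. The result answers the closing question of Carmel and Markovitch (1999) for a class that includes standard adaptive players.

Kalai and Lehrer (1993) obtain Bayesian learning when the true law of play is absolutely continuous with respect to the belief. Against a persistently noisy opponent our two laws are mutually singular. Lehrer and Smorodinsky (1996) show that subexponential likelihood ratios suffice for a weaker form of merging. Our contribution is to establish such a ratio for a belief over DFAs, and to find the exploration that it requires.

Solomonoff's mixture over deterministic programs predicts every computable stochastic source (Solomonoff, 1978). Manoj and Srebro (2023) show that a program can fit noisy labels at a cost close to their entropy. A program can run a decoder on a stored string of random bits. An automaton must pay in states for decoding and for remembering its position, and Theorem 2(c) shows that the analogous result can fail for automata.

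The closest construction is that of Gossner and Hernández (2003); see also Neyman (2008). They show that an automaton with $N\ln N\ge Ct$ can match almost every sequence of length $t$, allowing a small fraction of mismatches. The idea of storing information in the targets of transitions belongs to that line of work. Bayesian updating asks for more. A single mismatch removes a model, and any loss in the constant would leave a linear term in the bound on $R_t$. Moreover, our sequence is produced by two players who react to each other, one of whom may randomize only rarely.

Several other ingredients are borrowed. The parsing in Theorem 1 follows Tunstall (1967), and the list of automata is a standard random codebook. Theorem 2(a) parallels the finite-state universality of Ziv and Lempel (1978), which Farias et al. (2010) use to play against opponents with bounded recall. Definition 3 is a worst-case, interactive relative of the bound on information between past and future used by Sharan et al. (2018). The step from prediction to utility through random exploration is in the spirit of Lattimore and Hutter (2011).

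The results have limits. The convergence bounds are slow, and we give no efficient procedure for maintaining the full belief. The necessity of the threshold is proved for relative entropy, and we do not know the exact threshold for utility. Theorem 3 measures loss from the position actually reached, so it does not protect the agent from provoking an unforgiving opponent such as Grim. Finally, Theorem 2(a) holds when two Occam agents play each other, but we do not know whether such agents are tame. Whether they learn to best respond to one another remains open.
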